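# Memory Growth of Supervisors Resilient Against Bounded Covert Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded synthesis looks for an $n$-state supervisor that withstands every covert attacker with at most $m$ states. We fix the plant, the specifications and the control and attack constraints, and ask how the least such $n$, denoted by $N(m)$, depends on $m$. Unless $N$ is bounded or eventually infinite, it lies between $\Omega(\log m)$ and $2^{2^{O(m\log m)}}$. We show that each of these extremes is attained by a fixed instance. Moreover, up to constant factors in the argument and the value, every nondecreasing, efficiently computable function between $\log m$ and $2^m$ is the growth rate of $N$ for some instance, and every such function between $\log m$ and $m\log m$ is the growth rate of $\log\log N$. The real exponents $\alpha$ with $N(m)=m^{\alpha+o(1)}$ are exactly the nonnegative limits of computable sequences of rationals. The results hold with and without command eavesdropping. The constructed instances have one compromised actuator and no compromised sensor, and in them the supervisor and the attacker observe different events.

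## 1 Introduction

Attacks on supervisory control loops have been studied from several directions, including their detection and mitigation [7], the synthesis of covert attackers [2, 4] and the synthesis of resilient supervisors [1, 3, 5, 6]. A covert attacker tampers with actuators or sensors to cause damage, provided that no execution exposes it before the damage is done. In this paper, we study how much memory a supervisor needs to withstand such attackers.

We work in the framework of Lin and Su [1], who reduce the existence of an $n$-state supervisor resilient against all $m$-state attackers to a quantified Boolean formula. Their procedure raises $n$ when the formula is false, and raises $m$ when a larger attacker defeats the supervisor just found. In support of bounding $m$, they point out that successful attackers are often small in practice.

The procedure thus traces a function $N(m)$, the least $n$ for which the formula is true. If $N$ grows slowly, a small and vulnerable supervisor can pass the check for very large $m$. If $N$ grows quickly, even small attackers make the synthesis infeasible. We ask which growth rates are possible when everything except $m$ is fixed. Our contributions are listed below.

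- We show that, if $N$ is finite and unbounded, it lies between $\Omega(\log m)$ and $2^{2^{O(m\log m)}}$. The lower bound improves to $\Omega(m)$ if the attacker observes every event that the supervisor receives.
- We construct a fixed instance with $N(m)=\Theta(\log m)$ and a fixed instance with $N(m)=2^{2^{\Theta(m\log m)}}$.
- We realize every efficient function (defined in Section 2) between $\log m$ and $2^m$ as the growth rate of $N$, and every one between $\log m$ and $m\log m$ as the growth rate of $\log\log N$. Rates are taken up to constant factors in the argument and the value.
- We determine all the real exponents of polynomial growth of $N$.

The constructions work for eavesdropping and non-eavesdropping attackers at once. They use the freedom, allowed in [1], to give the supervisor and the attacker incomparable observations.

The works [3, 6] decide the existence of resilient supervisors in special setups, with no bound on the attacker. The closest quantitative results that we know of concern other models. For repeated zero-sum games, Ben-Porath [8] shows that an exponentially larger automaton can play best responses against all $m$-state automata. Kupferman, Lustig, Vardi and Yannakakis [9] solve reactive synthesis against $m$-state environments in time doubly exponential in $m$. Our general upper bound uses the same idea of following all $m$-state opponents together. Raju, Ehlers and Topcu [10] prove PSPACE-hardness for that problem, using games that grow with $m$. We are not aware of an earlier doubly exponential memory lower bound for one fixed system, or of a description of the intermediate rates.

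We also borrow three ideas. Covering a dangerous execution by an indistinguishable harmless one comes from opacity [15]. Checking a binary counter with a yardstick goes back to Meyer and Stockmeyer [13]. Prescribing a growth function by embedding a Turing machine is in the spirit of the work on Dehn functions in [16].

Section 2 fixes the notation and Section 3 explains the approach. Section 4 gives the model and a transformation from systems of rules to plants. Section 5 proves the general bounds, Section 6 realizes the growth rates, and Section 7 concludes.

## 2 Preliminaries

Automata are finite and deterministic, and $\|$ denotes the synchronous product. We write $L(G)$ and $L_m(G)$ for the closed and the marked behavior of $G$. An automaton is non-blocking if each reachable state can reach a marked state. A DFA is an automaton with a total transition function.

Logarithms are to base 2. A *numeral* is a positive integer $u$ written in binary, most significant bit first and without leading zeros. Its length is $|u|$. For words $s,t\in B^\ell$, we write $s\otimes t$ for $(s_1,t_1)\cdots(s_\ell,t_\ell)$.

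A function $g$ from the positive integers to the positive integers is *efficient* if it is nondecreasing and one Turing machine decides $g(2^k)\le j$ in polynomial time and linear space, given the numerals $k$ and $j$.

We use the following consequence of the simulation theorem of [11] and the small model theorem of [12].

**Fact 1.** *If an alternating Büchi tree automaton with $r\ge2$ states accepts some tree, then it accepts a tree generated by a Moore machine with $2^{O(r\log r)}$ states.*

## 3 Main Idea

Suppose that the attacker's only choice is when to enable one event. The attacker is then a DFA that accepts the observations at which it strikes. It succeeds if it accepts some observation at which striking may cause damage, and none at which striking may raise an alarm.

We design plants in which both possibilities depend on the supervisor's decisions. Resilience then imposes implications on those decisions: if one decision makes damage possible, another must make an alarm possible. An $m$-state attacker can single out any observation of length $m-2$, so it enforces these implications exactly on short words.

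Our implications make the supervisor choose a number $J$ and record, in its own transition table, the computation of a second number $K$ from $J$. The choice costs about $J$ states in one construction and about $2^{2^J}$ states in the other. One attack always remains, and it requires the attacker to recognize the whole run of a $K$-bit counter. By programming the dependence of $K$ on $J$, we prescribe the trade-off between the two memories.

## 4 System Setup and Problem Formulation

### 4.1 System Setup

We recall the model of [1].

**Plant and Supervisor**: The plant is $G=(Q,\Sigma,\delta,q_0,Q_m)$, with controllable events $\Sigma_c$ and observable events $\Sigma_o$. A supervisor is an automaton $S=(X,\Sigma,\zeta,x_0)$ in which events outside $\Sigma_c$ are always defined and events outside $\Sigma_o$ only label self-loops. Initially, and after each event it receives, it sends as its command the set of events defined at its current state. The set of possible commands is $\Gamma$.

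**Attacker**: An attack constraint consists of observed events $\Sigma_{o,A}\subseteq\Sigma$, compromised actuator events $\Sigma_{a,A}\subseteq\Sigma_c$, compromised sensor events $\Sigma_{s,A}\subseteq\Sigma_o$ and a replacement relation $R$ on $\Sigma_{s,A}$. Let $\Sigma_{s,A}^{\#}$ be a copy of $\Sigma_{s,A}$. An attacker is an automaton $A=(Y,\Sigma\cup\Sigma_{s,A}^{\#}\cup\Gamma,\beta,y_0)$ in which events outside $\Sigma_{a,A}\cup\Sigma_{s,A}^{\#}$ are always defined. It observes the set $E=\Sigma_{o,A}\cup\Sigma_{s,A}^{\#}$, to which $\Gamma$ is added if it eavesdrops. Events outside $E$ only label self-loops.

**Attacked Closed-loop System**: Under a command $\gamma$, the plant may fire any event of $\gamma\cup\Sigma_{a,A}$ that both $G$ and $A$ allow. An event $\sigma\in\Sigma_{s,A}$ is followed by some $\sigma'^{\#}$ allowed by $A$, with $(\sigma,\sigma')\in R$, and the supervisor receives $\sigma'$. Other events of $\Sigma_o$ are received unchanged. A monitor halts the execution once the sequence of commands and received events is impossible without an attack.

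An automaton $H$ with a marked sink recognizes the damaging strings. A state is *covertness-breaking* if the execution has been halted without damage. The attacker is *successful* if some damage state is reachable and no covertness-breaking state is.

By [1, Corollary 1 and Section 5.2], this system is $BT(S)^A\|A\|G_{lump}$. The factor $BT(S)^A$ does not depend on the choice of attacker. For each $x\in X$ it has a state $x_{com}$ that sends the command and a state $x$ that awaits an event, and it has one more state $x_{detect}$. The factor $G_{lump}$, with state set $U$, depends on neither $S$ nor $A$. Whether a state is a damage state or is covertness-breaking depends only on its $U$-component and on whether its first component is $x_{detect}$.

### 4.2 Problem Formulation

An *instance* consists of $G$, $H$, the control and attack constraints, the choice of eavesdropping or not, and two automata $G_1,G_2$. A supervisor $S$ is *admissible* if $L_m(G_1)\subseteq L_m(S\|G)\subseteq L_m(G_2)$ and $S\|G$ is non-blocking. It is *$m$-resilient* if no attacker with at most $m$ states is successful, and *resilient* if this holds for all $m$. We study
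$$N(m)=\min\{|X| : S\text{ is admissible and }m\text{-resilient}\},$$
where $\min\varnothing=\infty$. The bounded synthesis problem of [1] against covert attackers is solvable exactly when $n\ge N(m)$.

### 4.3 Model Transformation

Let $B$ be a finite alphabet.

**Policy**: A policy $\pi$ is a DFA over $B$ whose states are labelled $\mathsf{go}$ or $\mathsf{stop}$. Its *answer* $\pi(s)$ to $s\in B^+$ is the label reached on $s$. The word $s$ is *live* if all its nonempty proper prefixes have answer $\mathsf{go}$. We write $\mathrm{Go}(s)$ or $\mathrm{Stop}(s)$ if $s$ is live and has the corresponding answer.

**Rule**: A *test* is a regular language $T\subseteq(B\times B)^+\{\mathsf{go},\mathsf{stop}\}$. It defines the set of *views*
$$T(\pi)=\{t : (s\otimes t)\pi(s)\in T\text{ for some live }s\}.$$
A rule $T\Rightarrow T'$ is a pair of tests, called its premise and its conclusion. It *holds* for $\pi$ if $T(\pi)\subseteq T'(\pi)$. A DFA *refutes* it if it accepts some word of $T(\pi)$ and no word of $T'(\pi)$. A rule that holds cannot be refuted.

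For a finite set $\mathcal R$ of rules, a policy is *$m$-safe* if no DFA with at most $m$ states refutes a rule of $\mathcal R$. Let $N_{\mathcal R}(m)$ be the least size of an $m$-safe policy.

**Proposition 1.** *For every finite set $\mathcal R$ of rules, there is an instance with $|\Sigma_{a,A}|=1$ and $\Sigma_{s,A}=\varnothing$ such that, with or without eavesdropping,*
$$N_{\mathcal R}(m-1)\le N(m)\le N_{\mathcal R}(m)+1\qquad(m\ge2).$$

*Proof.* Let the rules be $T_i\Rightarrow T_i'$ for $i\in I$, and let $\hat B=B\times I$. Take the disjoint union $\Sigma=B\cup\hat B\cup\{\mathsf{go},\mathsf{stop},a,d,z\}$, with
$$\Sigma_c=\{\mathsf{go},\mathsf{stop},a\},\quad\Sigma_o=B\cup\{z\},\quad\Sigma_{o,A}=\hat B\cup\{a\},\quad\Sigma_{a,A}=\{a\}.$$
For $i\in I$ and $s,t\in B^\ell$ with $\ell\ge1$, put
$$\omega=(t_1,i)\,s_1\,\mathsf{go}\ \cdots\ (t_{\ell-1},i)\,s_{\ell-1}\,\mathsf{go}\ (t_\ell,i).$$
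The language $L(G)$ consists of the prefixes of the following strings, where $\{\lambda,\lambda'\}=\{\mathsf{go},\mathsf{stop}\}$:

- $\omega s_\ell\lambda\lambda'$ and $\omega a s_\ell\lambda$;
- $\omega a s_\ell\lambda d$, if $(s\otimes t)\lambda\in T_i$;
- $\omega a s_\ell\lambda z$, if $(s\otimes t)\lambda\in T_i'$.

The marked strings are $\epsilon$ and the strings $\omega s_\ell\lambda$. Both languages are regular. Damage is the occurrence of $d$. We let $L_m(G_1)=\varnothing$ and $G_2=G$.

An admissible supervisor $S$ gives a policy $\pi$ on the same states: keep the transitions on $B$, and label a state $\mathsf{go}$ exactly if it enables $\mathsf{go}$. If $s$ is live, then $\omega\in L(S\|G)$. Non-blockingness forces $S$ to disable $a$ after $\omega$ and to enable exactly one answer after $\omega s_\ell$, namely $\pi(s)$.

Thus $z$ never occurs without an attack, and any occurrence of $z$ breaks covertness. An attacked string without $z$ is not detected, since deleting $a$ and $d$ gives an unattacked string with the same commands and received events. Hence an attacker is successful exactly if $d$ can occur and $z$ cannot.

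Suppose that a DFA with at most $m-1$ states refutes rule $i$ for $\pi$. Run it on the events $(b,i)$, and send the other events of $\hat B$ to a new rejecting sink. Put a self-loop on $a$ exactly at the accepting states, and self-loops on all remaining events everywhere. This attacker ignores the commands and is successful. The first inequality follows.

Conversely, let $\pi$ be $m$-safe. By adding one state, we may assume that its initial state is labelled $\mathsf{go}$. Let $S$ follow $\pi$ on $B$ and have self-loops on the other uncontrollable events and on the current label. Then $S$ is admissible. Every command that precedes an opportunity to fire $a$ equals $\gamma=(\Sigma-\Sigma_c)\cup\{\mathsf{go}\}$.

Suppose that a successful attacker reaches $d$ through rule $i$. Consider the DFA on $Y$ that maps $y$ to $\beta(\beta(y,\gamma),(b,i))$ on the letter $b$, and accepts where $a$ is defined. It refutes rule $i$, so $|Y|>m$. ∎

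## 5 Bounds for Arbitrary Instances

**Theorem 1.** *For every instance there is a constant $c$ with the following properties.*

1. *If an $n$-state supervisor has a successful attacker, then it has one with at most $2^{cn}$ states. If $\Sigma_o-\Sigma_{s,A}\subseteq\Sigma_{o,A}$, then $cn$ states suffice.*
2. *If $m\ge2$ and $N(m)<\infty$, then $N(m)\le 2^{2^{cm\log m}}$.*

*Proof.* 1. We use the usual subset construction. Let $O_S=BT(S)^A\|G_{lump}$, which has at most $(2n+1)|U|$ states, and let $A$ be successful. For $w\in E^*$ with $\beta(y_0,w)$ defined, let $en(w)$ be the set of events defined at that state.

Consider the strings of $O_S\|A$ whose projection on $E$ is $w$. Let $Z^+(w)$ be the set of states of $O_S$ that they reach, and let $Z(w)$ be the set reached by those that are empty or end in $E$. Then $Z^+(w)$ is the closure of $Z(w)$ under $en(w)-E$. For $\sigma\in en(w)\cap E$, the set $Z(w\sigma)$ is the $\sigma$-image of $Z^+(w)$.

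Let $\rho(w)$ be the least $|w'|$ such that $Z^+(ww')$ contains a damage state, or $\infty$ if there is none. For each set $Z$ of the form $Z(w)$, choose $w_Z$ with $Z(w_Z)=Z$ and $\rho(w_Z)$ minimal. Define an attacker $A'$ on these sets, with initial state $Z(\epsilon)$. At $Z$ it allows the events of $en(w_Z)$, moving to $Z(w_Z\sigma)$ on $\sigma\in E$ and looping on the others.

By induction, for each reachable state $Z$ of $A'$, the states of $O_S$ paired with it in $O_S\|A'$ are exactly those of $Z^+(w_Z)$. So covertness is never broken. If $0<\rho(w_Z)<\infty$, then some successor $Z'$ has $\rho(w_{Z'})<\rho(w_Z)$. Since $\rho(\epsilon)<\infty$, damage is reachable.

There are at most $2^{(2n+1)|U|}$ sets. Under the additional assumption, $w$ determines the events received by the supervisor. The first components in $Z(w)$ then lie in $\{x,x_{com},x_{detect}\}$ for a single $x$, which leaves at most $n2^{3|U|}$ sets.

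2. We may assume $\Sigma_o\ne\varnothing$, since otherwise one state suffices. A tree $f:\Sigma_o^*\to\Gamma$ describes a possibly infinite supervisor that sends $f(w)$ after receiving $w$. Every supervisor unfolds into such a tree, and a Moore machine generating $f$ yields an equivalent supervisor of the same size.

Fix an attacker $A$. Suppose that the command at node $w$ is about to be sent and the other components are in state $(y,u)\in Y\times U$. Then $(y,u)$ and $f(w)$ determine whether a damage state or a covertness-breaking state can be reached before the next command. They also determine the possible pairs $(y',u')$ at each child $w\sigma$.

Hence an existential tree automaton on $Y\times U$, with no accepting states, checks that a covertness-breaking state is reachable. A universal one, with all states accepting, checks that no damage state is reachable. Their disjunction says that $A$ fails.

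Admissibility takes a number of states independent of $m$. Since an admissible supervisor exists, $L_m(G_1)\subseteq L_m(G)$. Universal copies follow the unattacked closed loop through $G$ and the completions of $G_1$ and $G_2$. They check that no prefix of $L_m(G_1)$ is cut off and that every marked string lies in $L_m(G_2)$. At each plant state visited, they start an existential copy that must reach $Q_m$.

The alphabet is fixed, so there are $2^{O(m\log m)}$ attackers with at most $m$ states, up to renaming. The conjunction of all these conditions is an alternating Büchi automaton with $2^{O(m\log m)}$ states. It is nonempty, and Fact 1 gives the bound. ∎

**Corollary 1.** *For every instance, exactly one of the following holds.*

- *An admissible resilient supervisor exists, and $N$ is bounded.*
- *$N(m)=\infty$ for all large $m$.*
- *$N$ is finite and unbounded, with $N(m)=\Omega(\log m)$ and $N(m)\le2^{2^{O(m\log m)}}$. If $\Sigma_o-\Sigma_{s,A}\subseteq\Sigma_{o,A}$, then also $N(m)=\Omega(m)$.*

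*Proof.* The function $N$ is nondecreasing. If it is bounded, one of finitely many admissible supervisors is $m$-resilient for infinitely many $m$, and hence resilient. If it is finite and unbounded, no admissible supervisor is resilient. Theorem 1 then gives $m<2^{cN(m)}$, or $m<cN(m)$ under the additional assumption, as well as the upper bound. ∎

## 6 Realization of Growth Rates

### 6.1 Rates Between Logarithmic and Exponential

Fix an efficient $g$ with $\log m\le g(m)\le2^m$ for all large $m$.

**Counter Words**: For $K\ge1$, let $c_K=\#b_0\#b_1\#\cdots\#b_{2^K-1}\#$, where $b_i$ is $i$ written with $K$ bits, least significant bit first. Thus $|c_K|=(K+1)2^K+1$.

Let $k(j)$ be the largest $k\ge1$ with $g(2^k)\le j$, or $1$ if there is none. Then $k(j)=O(j)$. Put $K(j)=k(j)-\lfloor\log k(j)\rfloor$. For $k=k(j)$ and $K=K(j)$, we have $2^k/k\le2^K\le2^{k+1}/(k+1)$ and $k/2\le K+1\le k+1$. Therefore
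$$2^{k(j)-1}<|c_{K(j)}|\le2^{k(j)+1}+1.\tag{1}$$

**Runs**: By binary search, a deterministic one-tape Turing machine computes $K(j)$ from $j$ in time polynomial in $|j|$ and space $O(|j|)$. We write its configurations as words containing a state symbol, starting from $\triangleright j$.

Let $\mathit{next}$ map each configuration to its successor, and map a final configuration with output $b$ to $b\#$. For a nonzero bit string $b$, let it map $b\#1^i$ to $b'\#1^{i+1}$, where $b'$ is $b-1$ written with the same number of bits. The *run of $j$* is the sequence obtained from $\triangleright j$ by iterating $\mathit{next}$. It ends in a word $0^r\#1^{K(j)}$, and its words have length $O(|j|+K(j))$.

The set of these words has a DFA with $O(j)$ states. Indeed, the configurations fit in a prefix tree of size polynomial in $|j|$. The remaining words need a prefix tree with $O(K(j))$ nodes for $b$, followed by one shared chain that counts the ones.

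**Predicates**: Let $B_0$ contain the symbols of the runs, the signs $+$ and $-$, a colon and a semicolon. The alphabet $B$ consists of $B_0$, a blank $\Box$, an end marker $\dashv$, and a separate copy of $B_0$ for each of four *predicates* $\mathrm{Eq}$, $\mathrm{Ne}$, $\mathrm{Len}$ and $\mathrm{Run}$.

A *padding* of $w\in B_0^+$ is obtained by inserting blanks anywhere and appending $\dashv$. We write $[w]$ for a padding in which all blanks follow $w$. A *mask* of width $i\ge1$ is a word $\Box^p1^i\Box^q{\dashv}$, which marks an interval of positions.

For a padding $s$ and a predicate $P$, let $s_P$ be $s$ written in the copy belonging to $P$. The words $s_P$ are called *checkpoints*. We write $P(s)$ for $\mathrm{Stop}(s_P)$ and $\neg P(s)$ for $\mathrm{Go}(s_P)$.

We present each rule by listing its cases. All the words in one case have the same length, and there is a case for every length at which they fit. Unless stated otherwise, the view is the word in the conclusion. The premise *true* imposes no condition on the word read by the policy. The conclusion *false* is the empty test, and the view is then irrelevant.

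The first rules govern comparisons. In Rules 2) and 3), $P\in\{\mathrm{Eq},\mathrm{Ne}\}$ and $s$ is a padding of $u\#v$ for numerals $u,v$. Each choice of $P$ gives a separate rule.

1) $\mathrm{Stop}(s)\Rightarrow\mathit{false}$, if $s$ is not a checkpoint.
2) $P(s)\Rightarrow P(s')$, if $u,v\ge2$ and $s'$ is obtained by decrementing both numerals in place and blanking any leading zero.
3) $P(s)\Rightarrow\mathit{false}$, if $\min(u,v)=1$ and either $P=\mathrm{Eq}$ with $u\ne v$, or $P=\mathrm{Ne}$ with $u=v$.

The next rules use $\mathrm{Len}$ as a yardstick for checking counters. A word $t\in B^+$ has a *defect* if one of the following holds.

- It is not of the form $[\#b_0\#\cdots\#b_r\#]$, with nonempty bit strings $b_i$, with $b_0\in0^+$, and with $b_r$ the only block in $1^+$.
- $\neg\mathrm{Len}$ holds for the mask of some block.
- There are positions $p<p'$ such that $p$ lies in a block $b_i$ with $i<r$, $\mathrm{Len}$ holds for the mask of the positions strictly between them, and $t_{p'}$ differs from the bit produced at $p$ by incrementing $b_i$ (least significant bit first).

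4) $\mathrm{Len}(s)\Rightarrow\mathrm{Len}(s')$, if the mask $s'$ is the mask $s$ shifted by one position in either direction.
5) $\mathrm{Len}([1^i])\Rightarrow\neg\mathrm{Len}([1^{i'}])$, if $1\le i'<i$.
6) $\mathit{true}\Rightarrow t$ has a defect, for every view $t\in B^+$.

Suppose that, at some length, $\mathrm{Len}$ holds exactly for the masks of width $K$. Then a word without defects has blocks of length $K$, each the successor of the previous one. So $[c_K]$, if it fits, is the only word of that length without a defect.

The last rules make the policy count upwards until it chooses to stop, and tie the yardstick to that choice.

7) $\mathit{true}\Rightarrow\mathrm{Eq}([1\#1])$.
8) $\mathrm{Eq}([u\#v])\Rightarrow\mathrm{Eq}(t)\vee\mathrm{Run}([\triangleright u])$, with view $t=[(u+1)\#(v+1)]$.
9) $\mathrm{Run}([w])\Rightarrow\mathrm{Run}([\mathit{next}(w)])$, if $\mathit{next}(w)$ is defined.
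10) $\mathrm{Run}([0^r\#1^i])\Rightarrow\mathrm{Len}(s)$, where $s$ is the mask of the block $1^i$.

All these tests are regular. They involve only regular formats, guessed positions, blanking, binary increments and decrements, machine steps, and shifts by a bounded number of positions.

Rule 1) holds for every $1$-safe policy, since otherwise the DFA accepting everything refutes it. For such a policy, all blank words and all words $s_P$ are live. Hence *true* and $\neg$ have their usual meanings.

We use $m$-safety in the following form.

> $(*)$ If a DFA with at most $m$ states accepts a view satisfying the premise of a rule, then it accepts a view satisfying the conclusion.

A single word of length $m-2$ has an $m$-state DFA, so every rule holds on the views of that length. The set of all paddings of a word of length at most $m-3$ also has a DFA with at most $m$ states.

**Lemma 1.** *Let $\pi$ be $m$-safe and $|u|+|v|\le m-4$. If $\mathrm{Eq}$ holds for some padding of $u\#v$, then $u=v$. If $\mathrm{Ne}$ does, then $u\ne v$.*

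*Proof.* Use induction on $\min(u,v)$. Rule 3) gives the base case. For $u,v\ge2$, apply $(*)$ to Rule 2) and the paddings of $(u-1)\#(v-1)$. ∎

For $J\ge1$, let $\pi_J$ be the policy that stops only at checkpoints, and for which the predicates hold exactly on the paddings of the following words.

| Predicate | Words |
|---|---|
| $\mathrm{Eq}$ | $u\#u$ with $u\le J$ |
| $\mathrm{Ne}$ | $u\#v$ with $u\le J$ and $v\ne u$ |
| $\mathrm{Len}$ | $1^{K(J)}$ |
| $\mathrm{Run}$ | the words in the run of $J$ |

**Lemma 2.** *The policy $\pi_J$ can be realized with $O(J)$ states. It is $m$-safe for $J=g(4m)$.*

*Proof.* Blanks are ignored and the first non-blank letter selects the predicate, so the four sizes add. For $\mathrm{Eq}$ and $\mathrm{Ne}$, we store the part of $u$ read so far and then the part still to be matched. Each takes $O(J)$ values. The predicates $\mathrm{Len}$ and $\mathrm{Run}$ also need $O(J)$ states.

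Every rule except 6) holds for $\pi_J$, directly from the table. In Rule 8), the first alternative applies when $u<J$ and the second when $u=J$.

Let $K=K(J)$. A DFA refuting Rule 6) accepts some $[c_K]$ and no nonempty word of any other form. If two prefixes of $c_K$ reached the same state, deleting the part between them would give an accepted nonempty word with too few non-blank letters. So the DFA has more than $|c_K|$ states. For $J=g(4m)$, we have $k(J)\ge\lceil\log m\rceil+1$, and (1) gives $|c_K|>m$. ∎

**Lemma 3.** *For every sufficiently large constant $C$, the following holds for all large $m$. If $\pi$ is $m$-safe, then $\mathrm{Eq}([u\#u])$ holds at length $m-2$ for every $u\le g(\lfloor m/C\rfloor)$.*

*Proof.* We work at length $m-2$, where all the rules hold. Put $j=g(\lfloor m/C\rfloor)$, so that $|j|\le m/C+1$. Rule 7) gives the claim for $u=1$. Suppose that it holds for some $u<j$ and fails for $u+1$. Then Rule 8) gives $\mathrm{Run}([\triangleright u])$.

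Since $u<j$ and $g$ is nondecreasing, $2^{k(u)}\le m/C$. The words in the run of $u$ have length $O(m/C+\log m)$, with an implied constant independent of $C$, so they fit. By Rules 9) and 10), $\mathrm{Len}$ holds for a mask of width $K=K(u)$. By Rules 4) and 5), it holds exactly for the masks of that width.

By (1), $|c_K|\le2m/C+1$. So $[c_K]$ fits and has no defect, contradicting Rule 6). ∎

**Theorem 2.** *Let $g$ be efficient, with $\log m\le g(m)\le2^m$ for all large $m$. There are a constant $C$ and an instance with $|\Sigma_{a,A}|=1$ and $\Sigma_{s,A}=\varnothing$ such that, with or without eavesdropping, for all large $m$,*
$$g(\lfloor m/C\rfloor)\le N(m)\le C\,g(4m).$$

*Proof.* Let $\mathcal R$ consist of Rules 1)–10). Lemma 2 gives $N_{\mathcal R}(m)=O(g(4m))$.

Let $\pi$ be $m$-safe, and take $C$ as in Lemma 3. For $u\le g(\lfloor m/C\rfloor)$, consider the state reached on $u\#$, written in the copy for $\mathrm{Eq}$. If $u\ne u'$ gave the same state, then $\mathrm{Eq}([u\#u])$ would imply $\mathrm{Eq}([u'\#u])$, contrary to Lemma 1. Hence $N_{\mathcal R}(m)\ge g(\lfloor m/C\rfloor)$. Apply Proposition 1 and enlarge $C$. ∎

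### 6.2 Rates up to Doubly Exponential

We now assume that $g(m)\le m\log m$ for all large $m$. We add rules that force the policy to detect the first repetition in a list of assignments. These lists are too long for an attacker to single out, so we shall apply $(*)$ to infinite sets of views.

**Lists**: A *literal* is a numeral, called its variable, followed by a sign. A *table* is a sequence of literals in which the last, and only the last, has variable $1$, followed by a semicolon. A *list* is a numeral $u$, called its header, followed by a colon and any number of tables. The *expected variable* of a literal is $u$ if the literal begins a table. Otherwise it is one less than the preceding variable.

A *list word* is a prefix of a list, written in $B_0$, with blanks inserted anywhere. List words whose last letter is a colon, a sign or a semicolon now also count as checkpoints in Rule 1). This does not affect Lemmas 1 and 3.

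From two numerals $v,v'$ in a list word ending in a sign or a semicolon, we form a padding of $v\#v'$ *in place* as follows. We keep the two numerals, replace the first non-blank letter after $v$ by $\#$ and the last letter by $\dashv$, and blank everything else.

Let $s$ be a list word ending in a semicolon. A *pair* of $s$ is obtained by blanking all tables except the last one and one earlier one. A *clash* of $s$ is a padding formed in place from the variables of two literals with opposite signs.

In Rules 12) and 13), $s$ is a list word ending in a literal with variable $v$ and expected variable $e$. The word $s'$ is the padding of $e\#v$ formed in place, from the header or by decrementing the preceding variable. In Rules 14)–16), $s$ is a list word ending in a semicolon.

11) $\mathrm{Eq}([u\#v])\Rightarrow$ the list word $u{:}\Box\cdots\Box$ is live, with view $[u\#v]$.
12) $\mathrm{Go}(s)\Rightarrow\mathrm{Eq}(s')$.
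13) $\mathrm{Stop}(s)\Rightarrow\mathrm{Ne}(s')$.
14) $\mathrm{Go}(s)\Rightarrow\mathrm{Eq}$ holds for some clash of $t$, where the view $t$ is any pair of $s$.
15) $\mathrm{Stop}(s)\Rightarrow\mathrm{Stop}$ holds for some pair of $s$, with view $s$.
16) $\mathrm{Stop}(s)\Rightarrow\mathrm{Ne}(t)$, if $s$ has exactly two tables and $t$ is any clash of $s$.

These tests are regular for the same reasons as before. Rules 12) and 13) check that every table lists the variables $u,\dots,1$. Rule 14) demands a justification for declaring a table new, and Rules 15) and 16) demand one for declaring it repeated.

Extend $\pi_J$ to list words as follows. It stops at the colon if $u>J$, at a sign if the variable is not the expected one, and at a semicolon if the last table repeats an earlier one.

**Lemma 4.** *The extended policy can be realized with $2^{2^J+O(J)}$ states. It is $m$-safe for Rules 1)–16) when $J=g(4m)$.*

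*Proof.* Only live words matter. It suffices to store the header, the set of completed tables, the current partial table, the position in the expected numeral and a constant amount of further information.

Rule 11) holds because $\mathrm{Eq}$ implies $u\le J$. In a live list word that continues past its colon, the header is at most $J$ and all literals completed before the last letter have their expected variables. Thus $e\le J$, and Rules 12) and 13) hold.

In a live list word ending in a semicolon, all tables list $u,\dots,1$. Two different tables give a clash with equal variables, so Rule 14) holds. A repeated table gives a live pair at which the policy stops, so Rule 15) holds. All clashes of two equal tables have different variables, so Rule 16) holds. The remaining rules are handled as in Lemma 2. ∎

For the lower bound, an attacker must store an assignment to $\Theta(m\log m)$ variables in $m$ states. The following standard estimate (cf. [14]) makes this possible.

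**Lemma 5.** *For every $\alpha:\{1,\dots,j\}\to\{+,-\}$, there is a Moore machine with $O(j/|j|)$ states that outputs $\alpha(v)$ on each numeral $v\le j$ and $\bot$ on every other bit string.*

*Proof.* We count the residual functions. Assume $r=|j|\ge4$ and put $p=\lfloor\log r\rfloor-2$. There are fewer than $2^{r-p}=O(j/r)$ prefixes shorter than $r-p$. The residual of any other prefix equals $\bot$ on strings longer than $p$. There are at most $3^{2^{p+1}}\le3^{r/2}=O(j/r)$ such functions. ∎

Let $\tau_\alpha$ be the table that lists $j,\dots,1$ with the signs given by $\alpha$. A literal with variable $v\le j$ *agrees* with $\alpha$ if its sign is $\alpha(v)$, and *disagrees* otherwise.

**Lemma 6.** *For every sufficiently large constant $C$, the following holds for all large $m$. Let $\pi$ be $m$-safe, let $j=g(\lfloor m/C\rfloor)$, and let $\alpha_1,\dots,\alpha_r$ be distinct assignments to $\{1,\dots,j\}$, where $r\ge0$. Then, for every assignment $\alpha$, the word*
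$$s=j{:}\,\tau_{\alpha_1}\cdots\tau_{\alpha_r}\tau_\alpha$$
*is live, and $\pi(s)=\mathsf{stop}$ if and only if $\alpha\in\{\alpha_1,\dots,\alpha_r\}$.*

*Proof.* Consider the list words that end in a semicolon, have header $j$ and have all variables at most $j$. Let $D_1$ consist of those in which every literal agrees with $\alpha$. Let $D_2$ consist of those in which every literal of the last table agrees with $\alpha$, while each earlier table contains a literal that disagrees.

We have $j\le(m/C)\log(m/C)$. By Lemma 5, both languages have DFAs with $O(m/C+\log m)$ states, with an implied constant independent of $C$. So $(*)$ applies to them. Also, $(*)$ and Lemma 1 apply to the paddings of $v\#v'$ for all $v,v'\le j$.

We use induction on $r$. The word preceding $\tau_\alpha$ is live and has answer $\mathsf{go}$. For $r=0$ this follows from Lemma 3 and Rule 11), and otherwise from the induction hypothesis. If the first stop occurred at a sign of $\tau_\alpha$, Rule 13) would give $\mathrm{Ne}$ on a padding of some $v\#v$, contrary to Lemma 1. By Rule 1), $s$ is therefore live.

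Suppose that $\alpha=\alpha_i$ and $\mathrm{Go}(s)$. The pair formed by the two copies of $\tau_\alpha$ lies in $D_1$. By $(*)$ for Rule 14), $\mathrm{Eq}$ holds for a clash of some word in $D_1$. The two literals agree with $\alpha$ and have opposite signs, so their variables differ. This contradicts Lemma 1.

Suppose that $\alpha\notin\{\alpha_1,\dots,\alpha_r\}$ and $\mathrm{Stop}(s)$. Then $s\in D_2$. By $(*)$ for Rule 15), $\mathrm{Stop}(s')$ holds for a pair $s'$ of some word in $D_2$. As $s'$ is live, each of its prefixes ending in a sign satisfies $\mathrm{Go}$. Rule 12) and Lemma 1 show that every variable of $s'$ is the expected one.

Thus both tables of $s'$ list $j,\dots,1$. By the definition of $D_2$, the second is $\tau_\alpha$ and the first differs from it. So $s'$ has a clash with equal variables. Rule 16) now gives $\mathrm{Ne}$ on a padding of some $v\#v$, again contradicting Lemma 1. ∎

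**Theorem 3.** *Let $g$ be efficient, with $\log m\le g(m)\le m\log m$ for all large $m$. There are a constant $C$ and an instance with $|\Sigma_{a,A}|=1$ and $\Sigma_{s,A}=\varnothing$ such that, with or without eavesdropping, for all large $m$,*
$$g(\lfloor m/C\rfloor)\le\log\log N(m)\le g(4m)+1.$$

*Proof.* Let $\mathcal R$ consist of Rules 1)–16). Let $\pi$ be $m$-safe, and take $j$ as in Lemma 6. For each of the $2^{2^j}$ sets of assignments, choose a list with header $j$ that enumerates it without repetition. If $\alpha$ belongs to exactly one of two sets, appending $\tau_\alpha$ to their lists produces different answers. Hence $N_{\mathcal R}(m)\ge2^{2^j}$.

By Lemma 4, $N_{\mathcal R}(m)+1\le2^{2^{g(4m)+1}}$ for all large $m$. Apply Proposition 1 and enlarge $C$. ∎

### 6.3 Extreme Rates and Polynomial Exponents

**Corollary 2.** *With or without eavesdropping, there is an instance with $N(m)=\Theta(\log m)$ and an instance with $N(m)=2^{2^{\Theta(m\log m)}}$.*

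*Proof.* Apply Theorem 2 to $\max(1,\lceil\log m\rceil)$ and Theorem 3 to $\max(1,m\lfloor\log m\rfloor)$. Both functions are efficient, since the required tests are $k\le j$ and $k2^k\le j$. ∎

*Remark 1.* The first instance has no admissible resilient supervisor. Nevertheless, for all large $n$, some admissible $n$-state supervisor withstands all attackers with up to $2^{\Omega(n)}$ states. A bounded check may therefore need an exponentially large $m$ to reveal a vulnerability, even when the plant is fixed.

**Corollary 3.** *With or without eavesdropping, a real $\alpha\ge0$ satisfies $N(m)=m^{\alpha+o(1)}$ for some instance if and only if it is the limit of a computable sequence of rationals.*

*Proof.* Admissibility and $m$-resilience are decidable for a given supervisor. So $N$ is computable whenever it is finite, and $\lfloor\log N(2^k)\rfloor/k$ is a computable sequence converging to $\alpha$.

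Conversely, Corollary 2 covers $\alpha=0$. For $\alpha>0$, take a machine that prints a sequence of rationals converging to $\alpha$. After changing finitely many terms, we may assume that all terms lie in $[1/b,b]$ for some integer $b$. Let $a_i$ be the last term completed within $i$ steps, or $1$ if there is none. Put
$$h(0)=0,\qquad h(k)=\max_{1\le i\le k}\lceil a_i i\rceil,\qquad g(m)=2^{h(\lfloor\log m\rfloor)}.$$
Then $h$ is nondecreasing, $h(k)/k\to\alpha$, and $h(k)$ is computable in time polynomial in $k$ and space $O(k)$. Since $h(k)\ge k/b$, the test $g(2^k)\le j$ can be rejected immediately when $k>b|j|$. Thus $g$ is efficient, and Theorem 2 applies. ∎

## 7 Conclusions

We have studied how the size of a supervisor resilient against $m$-state covert attackers grows with $m$ on a fixed instance. When this size is finite and unbounded, it lies between $\Omega(\log m)$ and $2^{2^{O(m\log m)}}$. Both extremes occur, as do the efficient intermediate rates of Theorems 2 and 3, with one compromised actuator and regardless of eavesdropping.

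Two questions remain open. First, efficiency is only a sufficient condition for a rate to occur, and we have obtained an exact characterization only for polynomial exponents. Second, our constructions use incomparable observations. When the attacker observes everything that the supervisor receives, Corollary 1 excludes unbounded sublinear growth, but we do not know which faster rates occur.
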